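# A SHORT PROOF OF RUTKOWSKA'S MINIMAX THEOREMS FOR THE MULTIVARIATE HYPERGEOMETRIC AND MULTINOMIAL DISTRIBUTIONS

Claude

*Autonomous unpublished manuscript*

Rutkowska [7] found minimax estimators and least favourable distributions for these two models when the loss is a sum of squared errors with positive weights plus a linear sampling cost. This note gives a short proof of both results. The coordinates of the posterior mean have a known sum, so only its direction is needed, and a one-line identity gives that direction. No normalizing constant is evaluated, and no lot size needs a separate argument.

**1. Introduction.** Let $R(f,\theta)$ be the risk of an estimator $f$, and let $r(f,G)$ be its average under a prior distribution $G$. An estimator is *minimax* if it minimizes $\sup_\theta R(f,\theta)$, and *Bayesian* for $G$ if it minimizes $r(f,G)$. A prior is *least favourable* if it maximizes $\inf_f r(f,G)$. We recall the criterion of Hodges and Lehmann [3], with its proof.

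THEOREM 1. *Suppose that $f^0$ is Bayesian for $G^0$ and that $R(f^0,\theta)\le C$ for all $\theta$, with equality $G^0$-almost surely. Then $f^0$ is minimax and $G^0$ is least favourable.*

Proof. For all $f$ and $G$,
$$\sup_\theta R(f,\theta)\ge r(f,G^0)\ge r(f^0,G^0)=C=\sup_\theta R(f^0,\theta)\ge r(f^0,G).\qquad\square$$

Each loss below is a weighted sum of squared errors plus a term that does not involve the estimator. Hence the posterior mean is Bayesian. We write $|v|$ for the sum of the coordinates of a vector $v$, and $e_i$ for the $i$-th unit vector.

**2. The minimax estimator for the multivariate hypergeometric distribution.** A lot has an unknown composition $U=(U_1,\dots,U_k)$, a vector of non-negative integers with $|U|=N$. We draw $n$ units without replacement, where $1\le n<N$, and observe their composition $X$. Thus
$$\mathrm P(X=x\mid U)=\binom Nn^{-1}\prod_{i=1}^k\binom{U_i}{x_i},\qquad |x|=n.\tag{2.1}$$
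The loss is
$$\sum_{i=1}^k\{c_i[f_i(X)-U_i]^2+d_iX_i\},\qquad c_i>0,\quad d_i\in\mathbb R.\tag{2.2}$$
Put
$$\beta=\sqrt{\frac{n(N-n)}{N-1}},\qquad \kappa=\Big(\frac{N\beta}{n+\beta}\Big)^2,\qquad g_i=\frac{nd_i}{\kappa},\qquad h=\frac{N-n-\beta}{N\beta}.$$
Since $\beta^2\le N-n\le (N-n)^2$, we have $h\ge0$, with equality exactly when $N=n+1$. Write $z^{[m]}=z(z+h)\cdots(z+(m-1)h)$, with $z^{[0]}=1$.

THEOREM 2. *Number the categories so that $c_1+g_1\ge\dots\ge c_k+g_k$. Let $L$ be the largest $l\le k$ satisfying*
$$(c_l+g_l)\sum_{j=1}^l\frac1{c_j}>l-2+\sum_{j=1}^l\frac{g_j}{c_j}\tag{2.3}$$
*(this always holds for $l=1$), and let*
$$\lambda=\frac{L-2+\sum_{j=1}^Lg_j/c_j}{\sum_{j=1}^L1/c_j},\qquad
q_i=\begin{cases}\dfrac{c_i+g_i-\lambda}{2c_i}&(i\le L),\\[2mm]0&(i>L).\end{cases}\tag{2.4}$$
*Then, for the model* (2.1) *and the loss* (2.2), *the estimator*
$$f^0(X)=N\,\frac{X+\beta q}{n+\beta}$$
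*is minimax, and the prior*
$$G^0(u)=K\prod_{i=1}^k\frac{q_i^{[u_i]}}{u_i!},\qquad |u|=N,\tag{2.5}$$
*where $K$ is a normalizing constant, is least favourable.*

This is Theorem 2 of [7], where $q_i$ is written as $(1-s_i)/2$. Indeed, for $h>0$ and $i\le L$ we have $q_i^{[u_i]}=h^{u_i}\Gamma(a_i+u_i)/\Gamma(a_i)$ with $a_i=q_i/h$, so (2.5) is the prior stated there. For $h=0$ it is the multinomial prior that [7] uses when $N=n+1$. The further assumption $c_1+c_2>g_1-g_2$ of [7] only excludes $L=1$, and we do not need it.

Proof. *The constants.* The function
$$F(t)=\sum_{j=1}^L\frac{c_j+g_j-t}{2c_j}$$
is strictly decreasing, and $|q|=F(\lambda)=1$. For both $l=L$ and $l=L+1$, inequality (2.3) reads $F(c_l+g_l)<1$. By the choice of $L$, therefore, $c_L+g_L>\lambda$, and $c_{L+1}+g_{L+1}\le\lambda$ if $L<k$. The ordering and (2.4) now give $q_1,\dots,q_L>0$ and
$$c_i(1-2q_i)+g_i\le\lambda\quad\text{for all }i,\quad\text{with equality for }i\le L.\tag{2.6}$$
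In particular, (2.5) defines a probability distribution, carried by the $u$ with $u_i=0$ for all $i>L$.

*The risk.* Let $p=U/N$. The hypergeometric variable $X_i$ has mean $np_i$ and variance $\beta^2p_i(1-p_i)$. Adding the variance and the squared bias of $f_i^0$, we get
$$\mathrm E[f_i^0(X)-U_i]^2=\kappa[p_i(1-p_i)+(q_i-p_i)^2]=\kappa[q_i^2+(1-2q_i)p_i].$$
Also $\mathrm E(d_iX_i)=\kappa g_ip_i$. Hence, by (2.6),
$$R(f^0,U)=\kappa\sum_{i=1}^k\{c_iq_i^2+[c_i(1-2q_i)+g_i]p_i\}\le\kappa\Big(\lambda+\sum_{i=1}^kc_iq_i^2\Big).\tag{2.7}$$
Equality holds when $p_i=0$ for all $i>L$, and so $G^0$-almost surely.

*The posterior mean.* Fix an observation $x$ that has positive probability under $G^0$, and put $b=q+hx$. Multiply (2.1) by (2.5) and use $q_i^{[x_i+v_i]}=q_i^{[x_i]}b_i^{[v_i]}$. This shows that the posterior probability of $U=x+v$, where $v\ge0$ and $|v|=N-n$, is proportional to
$$w(v)=\prod_{i=1}^k\frac{b_i^{[v_i]}}{v_i!}.$$
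This formula defines $w$ for all vectors of non-negative integers, and
$$(v_i+1)\,w(v+e_i)=(b_i+hv_i)\,w(v).\tag{2.8}$$
Summing (2.8) over $|v|=m$, we find that the vectors $S_m=\sum_{|v|=m}w(v)\,v$ satisfy
$$S_{m+1}=\Big(\sum_{|v|=m}w(v)\Big)b+hS_m,\qquad S_0=0.$$
Thus every $S_m$ is a multiple of $b$. Taking $m=N-n$, we see that $\mathrm E(U-x\mid X=x)$ is a multiple of $b$. Its coordinates add up to $N-n$, while $|b|=1+hn=(N-n)(n+\beta)/(N\beta)$. Consequently,
$$\mathrm E(U\mid X=x)=x+\frac{N\beta}{n+\beta}(q+hx)=N\,\frac{x+\beta q}{n+\beta}=f^0(x).$$
So $f^0$ is Bayesian for $G^0$, and Theorem 1 applies. $\square$

**3. The minimax estimator for the multinomial distribution.** Now let $X$ be multinomial, with $n\ge1$ trials and an unknown probability vector $p=(p_1,\dots,p_k)$. The loss is (2.2) with $p_i$ in place of $U_i$. In this section
$$\beta=\sqrt n,\qquad\kappa=\Big(\frac{\beta}{n+\beta}\Big)^2,\qquad g_i=\frac{nd_i}\kappa=n(\sqrt n+1)^2d_i.$$

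THEOREM 3. *With these $g_i$, number the categories and define $L$, $\lambda$ and $q$ as in Theorem 2. Then*
$$f^0(X)=\frac{X+\beta q}{n+\beta}$$
*is a minimax estimator of $p$. The prior on the face $\Delta=\{p:\ p_i=0\text{ for }i>L\}$ given by*
$$dG^0(p)=K\prod_{i=1}^Lp_i^{\beta q_i-1}\,dp$$
*is least favourable.*

Here $dp$ is Lebesgue measure in any $L-1$ of the coordinates $p_1,\dots,p_L$; all choices give the same measure. For $L=1$ it is a unit mass.

Proof. Again $X_i$ has mean $np_i$ and variance $\beta^2p_i(1-p_i)$. Hence (2.7) holds for $R(f^0,p)$, with equality on $\Delta$.

Fix an observation $x$ that has positive probability under $G^0$, so that $x_i=0$ for $i>L$, and put $b=x+\beta q$. The posterior density on $\Delta$ is proportional to $w(p)=\prod_{i\le L}p_i^{b_i-1}$. The counterpart of (2.8) is
$$\frac{\partial}{\partial y_i}[y_iw(y)]=b_iw(y)\qquad(i\le L).$$
Integrate this over $T=\{y\in(0,1)^L:\ |y|<1\}$, first with respect to $y_i$. Since $b_1,\dots,b_L>0$, the integral is finite and $y_iw(y)\to0$ as $y_i\to0$. We obtain
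$$\int_\Delta p_iw(p)\,dp=b_i\int_Tw(y)\,dy.$$
Thus $\mathrm E(p\mid X=x)$ is a multiple of $b$. Its coordinates add up to $1$, so it equals $b/(n+\beta)=f^0(x)$, and Theorem 1 applies. $\square$

**4. Remarks.** Hodges and Lehmann [3] treated two categories, and the method of pairing a linear estimator with a conjugate prior is theirs. Steinhaus [8] treated the multinomial distribution with equal weights. Trybuła [9] allowed unequal weights in both models, and Rutkowska [7] added the sampling cost. The estimators, the priors and the first two steps of our proof of Theorem 2 are those of [7], in shorter notation.

The simplification lies in the posterior mean, which takes up most of the proof in [7]. There, following [9], a summation formula for products of gamma functions is derived from Dirichlet's integral and applied to a ratio of two sums. A second calculation handles $N=n+1$, and Dirichlet's integral is used again for the multinomial model. Identity (2.8) and its differential form replace all three calculations.

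The formula for the posterior mean is itself classical, and two other routes to it are well known. One represents the prior as a Dirichlet mixture of multinomial distributions (see [6]). It needs Dirichlet's integral, the conditional independence of the sampled and unsampled units, and a degenerate mixture when $N=n+1$. The other generates the lot from the urn of Eggenberger and Pólya [1], as is common in Bayesian survey sampling (see [2]). It needs the law of the urn's composition and an exchangeability argument identifying the first $n$ draws with the sample, before the mean is computed. The proof above works directly from (2.1) and (2.5) and needs no representation of the prior.

The ingredients of our argument are also old. In one dimension, (2.8) is the recurrence studied by Katz [5], and summing it is a standard way to find moments. The relation for $S_m$ is an unnormalized form of the recurrence for the mean composition of an urn. What we add is the observation that this relation need not be solved or normalized, because only the direction of $S_m$ matters.

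Related later work includes Trybuła [10], Wilczyński [11] on general quadratic losses, and Jokiel-Rokita [4] on prediction. We have not had access to the full texts of these three papers, so the comparison above is with [7] and the two classical routes.

**References**

[1] F. Eggenberger and G. Pólya, *Über die Statistik verketteter Vorgänge*, Z. Angew. Math. Mech. 3 (1923), p. 279-289.

[2] M. Ghosh and G. Meeden, *Bayesian Methods for Finite Population Sampling*, Chapman and Hall, London 1997.

[3] J. L. Hodges and E. L. Lehmann, *Some problems in minimax point estimation*, Ann. Math. Statist. 21 (1950), p. 182-197.

[4] A. Jokiel-Rokita, *Minimax prediction for the multinomial and multivariate hypergeometric distributions*, Applicationes Math. 25 (1998), p. 271-283.

[5] L. Katz, *Unified treatment of a broad class of discrete probability distributions*, in: Classical and Contagious Discrete Distributions (G. P. Patil, ed.), Statistical Publishing Society, Calcutta 1965, p. 175-182.

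[6] J. E. Mosimann, *On the compound multinomial distribution, the multivariate β-distribution, and correlations among proportions*, Biometrika 49 (1962), p. 65-82.

[7] M. Rutkowska, *Minimax estimation of the parameters of the multivariate hypergeometric and multinomial distributions*, Zastosow. Matem. 16 (1977), p. 9-21.

[8] H. Steinhaus, *The problem of estimation*, Ann. Math. Statist. 28 (1957), p. 633-648.

[9] S. Trybuła, *Some problems of simultaneous minimax estimation*, ibidem 29 (1958), p. 245-253.

[10] S. Trybuła, *Minimax estimation of the parameters of the multivariate hypergeometric distribution*, Zastosow. Matem. 18 (1985), p. 559-570.

[11] M. Wilczyński, *Minimax estimation for the multinomial and multivariate hypergeometric distributions*, Sankhyā Ser. A 47 (1985), p. 128-132.
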